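\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MC}{\mathcal{MC}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opax}{\textsc{OpAx}}
\newcommand{\stax}{\textsc{StAx}}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Active Exploration of Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
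A dynamics model can be reused across tasks only if it is accurate wherever a policy may go. How many episodes does it take to learn such a model? For dynamics in a reproducing kernel Hilbert space with maximum information gain $\gamma_N$, Sukhija et al.\ (2023) show that their algorithm \opax{} reduces the epistemic variance along every policy at rate $\gamma_N/\sqrt N$ in $N$ episodes. We first prove that \opax{} in fact attains $\gamma_N^2/N$. We then give an algorithm, \stax{}, that replaces one factor $\gamma_N$ by the metric entropy of the domain, which is logarithmic in $N$ for the usual kernels. Its rate is $\gamma_N/N$ up to logarithms, with linear dependence on the horizon. A variant attains this rate at fixed horizon under sub-Gaussian noise. Lower bounds show that the rate is optimal for every Mat\'ern kernel, that the entropy factor is necessary, and that sub-Gaussian noise can force an exponential dependence on the horizon.
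\end{abstract}

\section{Introduction}
An accurate dynamics model turns each new control task into a planning problem that needs no further data. Active exploration aims to learn such a model before any task is specified. Because the learner can only run policies from the initial state, it must use an incomplete model to reach the regions where that model is poor.

\citet{opax} address this with \opax{}, which plans optimistically for large epistemic uncertainty. After $N$ episodes of length $T$, their bound on the remaining uncertainty is $O(\beta_NT^{3/2}\sqrt{\gamma_N/N})$. Here $\gamma_N$ is the maximum information gain and $\beta_N\asymp\sqrt{\gamma_N}$ is the width of the confidence intervals. The bound vanishes only if $\gamma_N=o(\sqrt N)$, which for Mat\'ern kernels in dimension $d$ requires smoothness $\nu>d/2$. Sharper intervals cannot repair this in general, since width $\sqrt{\gamma_N}$ is necessary for adaptively collected data \citep{lattimore,hu-ci}. In contrast, a learner who may query arbitrary state-action pairs attains $\gamma_N/N$. We therefore ask: \emph{can an unknown system be explored through trajectories at the rate that direct queries allow?}

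\paragraph{Contributions}
We show that it can, up to the horizon, the dimension and logarithmic factors. First, we square the rate in the main theorem of \citet{opax} without changing their algorithm (Theorem~\ref{thm:opax}). Our main result, Theorem~\ref{thm:main}, then removes $\beta_N$ through a new algorithm, \emph{Staged Active eXploration} (\stax{}). It uses whole trajectories, yet its confidence widths are essentially those of a fixed design. Theorem~\ref{thm:subg} treats sub-Gaussian noise, and Theorem~\ref{thm:lower} gives three lower bounds. Table~\ref{tab} summarizes the rates.

\begin{table}[h]
\centering
\caption{Rates at fixed horizon and dimension, without logarithms. The last row assumes logarithmic metric entropy.}
\label{tab}
\begin{tabular}{lccc}
\toprule
& Variance, Gaussian & Variance, sub-Gaussian & Zero-shot error\\
\midrule
\citet{opax} & $\gamma_N/\sqrt N$ & $\gamma_N^{(T+1)/2}/\sqrt N$ & $\gamma_N/N^{1/4}$\\
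Theorem~\ref{thm:opax} & $\gamma_N^2/N$ & & \\
Theorems~\ref{thm:main} and \ref{thm:subg} & $\gamma_N/N$ & $\gamma_N/N$ & $\sqrt{\gamma_N/N}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
We adopt the setting of \citet{opax}. The system is
\[
x_{t+1}=f^*(z_t)+w_t,\qquad z_t=(x_t,u_t)\in\cZ=\R^{d_x}\times\cU,\qquad t=0,\dots,T-1,
\]
with $\cU\subset\R^{d_u}$, a fixed initial state $x_0$, and i.i.d.\ noise of known law. In each of $N$ episodes the learner runs a policy from a class $\Pi$ of measurable maps $\R^{d_x}\to\cU$. We write $\Pp^\pi$ and $\E^\pi$ for the law and expectation of a fresh trajectory under $\pi$, with everything computed from past data held fixed. As in that work, planning problems are solved by an oracle: maximizers exist and are chosen measurably.

\subsection{Assumptions}
Our result on \opax{} applies to any calibrated model.

\begin{assumption}[Calibration]\label{a:cal}
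After episode $n$ the model provides a mean $\mu_n$ and uncertainties $\sigma_{n,j}\le\sigma_{\max}$. For a nondecreasing sequence $\beta_n$, with probability at least $1-\delta$, we have $|\mu_{n,j}(z)-f_j^*(z)|\le\beta_n\sigma_{n,j}(z)$ for all $n,j,z$.
\end{assumption}

The other results concern a kernel $k(z,z')=\ip{\phi(z)}{\phi(z')}$, where $\phi$ is a measurable map into a separable Hilbert space $\cH$.

\begin{assumption}[RKHS dynamics]\label{a:rkhs}
We have $\|\phi(z)\|\le1$ and $f_j^*(z)=\ip{\theta_j}{\phi(z)}$, with $\|\theta_j\|\le B$ for a known $B\ge1$.
\end{assumption}

\begin{assumption}[Gaussian noise]\label{a:gauss}
The noise is $w_t\sim\mathcal N(0,\sigma^2I)$.
\end{assumption}

Write $\|v\|_A^2=\ip{v}{Av}$ and $v^{\otimes2}=v\otimes v$. The Gaussian process (GP) posterior variance after $N$ episodes is
\[
\sigma_N^2(z)=\sigma^2\|\phi(z)\|^2_{V_N^{-1}},\qquad V_N=\sigma^2I+\sum_{n\le N}\sum_{t<T}\phi(z_{n,t})^{\otimes2}.
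\]
We measure progress by the quantity bounded in Theorem~2 of \citet{opax}, omitting their factor $d_x/2$:
\[
U_N=\sup_{\pi\in\Pi}\E^\pi\Big[\max_{t<T}\sigma_N^2(z_t)\Big].
\]
Continuity is needed only when the noise is not Gaussian.

\begin{assumption}[Sub-Gaussian noise and Lipschitz continuity]\label{a:lip}
Each coordinate of $w_t$ is centered and $\sigma$-sub-Gaussian. The dynamics, all GP posterior standard deviations, and all policies are Lipschitz, with constants $L_f$, $L_\sigma$ and $L_\pi$.
\end{assumption}

\paragraph{Complexity measures}
Let $\gamma_N$ be the supremum of $\frac12\log\det(I+K/\sigma^2)$ over Gram matrices $K$ of $NT$ points. Fix $\delta\in(0,1)$ and set
\[
\lambda=\sigma^2/B^2,\qquad \ell=\big\lceil\log\big(8d_xTN^2(1+1/\lambda)/\delta\big)\big\rceil .
\]
Let $\bg_N$ be the supremum of $\frac12\log\det(I+K/\lambda)$ over Gram matrices of only $N$ points. By concavity of the logarithm, $\bg_N\le B^2\gamma_N$.

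The \emph{metric entropy} $\cE_N$ is the logarithm of the least number of balls of radius $e^{-\ell}$ that cover $\phi(\cZ)$. It measures the size of the domain rather than that of the function class. For a H\"older continuous $\phi$ on a bounded subset of $\R^d$, it is $O(d\ell)$. Corollary~\ref{cor:matern} shows how to handle the unbounded state space. The notation $\tO$ hides logarithmic factors.

\section{Staged Active Exploration}\label{sec:alg}
\stax{} runs in $2T+1$ stages. In each, it \emph{(i)} designs an experiment in the part of its model that it trusts, and \emph{(ii)} runs this experiment and fits a new model to the fresh data. The parameters are
\[
\kappa=20d_x(\cE_N+\ell),\qquad b=\frac1{8\kappa\ell},\qquad q=\Big\lfloor\frac{N}{8(2T+1)\ell}\Big\rfloor,\qquad m=8q\ell .
\]

\begin{definition}[Valid model and escape time]
A pair of maps $\hat f:\cZ\to\R^{d_x}$ and $s:\cZ\to(0,\infty]$ is \emph{valid} if $\|\hat f(z)-f^*(z)\|^2\le\sigma^2\kappa s(z)$ for all $z$. The \emph{escape time} $\tau$ of a trajectory is the first $t<T$ with $\sum_{i\le t}s(z_i)>b$. If there is none, $\tau=T$. We put $\mathcal I=\{t<T:t\le\tau\}$.
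\end{definition}

We write $\hat\Pp^\pi$ and $\hat\E^\pi$ for trajectories simulated with $\hat f$ in place of $f^*$.

\subsection{Exploration Objective}
Start from $\Lambda_0=\lambda I$. For $j=1,\dots,q$, define the trajectory reward
\[
G_j=\min\Big\{1,\sum_{t\in\mathcal I}\|\phi(z_t)\|^2_{\Lambda_{j-1}^{-1}}\Big\}.
\]
For $t\in\mathcal I$ in increasing order, let $\alpha_t^j$ be the largest number in $[0,1]$ with $\sum_{i\le t}\alpha_i^j\|\phi(z_i)\|^2_{\Lambda_{j-1}^{-1}}\le1$. For $t\notin\mathcal I$, let $\alpha^j_t=0$. Then $\alpha_t^j$ depends only on $z_0,\dots,z_t$, and $\sum_t\alpha_t^j\|\phi(z_t)\|^2_{\Lambda_{j-1}^{-1}}=G_j$. We choose
\begin{equation}\label{eq:design}
\pi_j\in\arg\max_{\pi\in\Pi}\hat\E^\pi[G_j],\qquad
\Lambda_j=\Lambda_{j-1}+\hat\E^{\pi_j}\Big[\sum_t\alpha_t^j\phi(z_t)^{\otimes2}\Big].
\end{equation}
This step uses only the model. We set $\Lambda=\Lambda_q$ and $\psi(z)=\Lambda^{-1/2}\phi(z)$.

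\subsection{Estimator}
For $i=1,\dots,m$, draw $j$ uniformly from $\{1,\dots,q\}$, run $\pi_j$ on the true system, and record the trajectory with its weights $\alpha_{i,t}=\alpha_t^j$. The noise at one step determines the input at the next, so least-squares weights would depend on the noise they multiply. We instead build weights that depend only on the past, in the spirit of online debiasing \citep{deshpande,khamaru}. Let $M_0=I$ and
\[
A_i=\sum_t\alpha_{i,t}\psi(z_{i,t})^{\otimes2},\quad R=\frac\lambda q\Lambda^{-1},\quad S_i=\frac{A_i+R}2,\quad M_i=(I-S_i)M_{i-1}.
\]
With $a_{i,t}(z)=\frac12\alpha_{i,t}\ip{\psi(z_{i,t})}{M_{i-1}\psi(z)}$, the new model is
\begin{equation}\label{eq:est}
\tilde f(z)=\sum_{i,t}a_{i,t}(z)\,x_{i,t+1},\qquad \tilde s(z)=\|\psi(z)\|^2+\frac1{NT}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{\stax{}: Staged Active Exploration}

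\textbf{Init:} $\hat f\equiv0$ and $s\equiv\infty$.

\textbf{For} stage $r=1,\dots,2T+1$:
\begin{enumerate}
\item Compute $\pi_1,\dots,\pi_q$ and $\Lambda$ by \eqref{eq:design}.
\item Collect $m$ episodes and compute $(\tilde f,\tilde s)$ by \eqref{eq:est}.
\item Wherever $\tilde s(z)<s(z)$, replace $(\hat f(z),s(z))$ by $(\tilde f(z),\tilde s(z))$.
\end{enumerate}
Spend any remaining episodes arbitrarily and \textbf{return} $\hat f$.
\end{minipage}}
\end{center}

\section{Theoretical Results}\label{sec:results}
We begin with \opax{}, then analyze \stax{}, and end with lower bounds. Appendix~\ref{app} contains the proofs.

\paragraph{General calibrated models}
In episode $n$, \opax{} maximizes the expectation of
\[
F_n=\sum_{t<T}\sum_{j\le d_x}\log\big(1+\sigma_{n-1,j}^2(z_t)/\sigma^2\big)
\]
jointly over policies and over dynamics $\mu_{n-1,j}(z)+\beta_{n-1}\sigma_{n-1,j}(z)\eta_j(x)$ with $|\eta_j|\le1$. Let $J_n^*=\sup_\pi\E^\pi[F_n]$. By Lemma~1 of \citet{opax}, $J_n^*/2$ bounds the expected information gain of every policy. Their model complexity $\MC_N$ is the largest value of $\sum_{n\le N}\sum_{t,j}\sigma^2_{n-1,j}(z_{n,t})$ over all data sets. Put $J_{\max}=Td_x\log(1+\sigma_{\max}^2/\sigma^2)$.

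\begin{theorem}[Fast rate for \opax{}]\label{thm:opax}
Under Assumptions~\ref{a:cal} and \ref{a:gauss}, with probability at least $1-2\delta$, \opax{} satisfies
\[
\frac1N\sum_{n=1}^NJ_n^*\le\frac{4+8J_{\max}\beta_N^2}{\sigma^2}\cdot\frac{\MC_N+Td_x\sigma_{\max}^2\log(1/\delta)}N .
\]
If the uncertainties are nonincreasing in $n$, as for GPs, the same bound holds for $J_N^*$.
\end{theorem}

The leading term is $T\beta_N^2\MC_N/N$, compared with $\beta_NT^{3/2}\sqrt{\MC_N/N}$ in Theorem~1 of \citet{opax}. For GPs at fixed $T$, both $\beta_N^2$ and $\MC_N$ are $O(\gamma_N)$, so the rate is $\gamma_N^2/N$. This still requires $\gamma_N=o(\sqrt N)$.

\paragraph{RKHS dynamics with Gaussian noise}
Our main result removes $\beta_N$.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{a:rkhs} and \ref{a:gauss} hold, and define
\[
\varepsilon_N=C\,d_x\,\ell^2(\cE_N+\ell)\,\frac{T(\bg_N+1)}N,
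\]
where $C$ is a universal constant ($C=6\cdot10^5$ suffices). With probability at least $1-\delta$, the data and the final model of \stax{} satisfy, for all $\pi\in\Pi$,
\begin{equation}\label{eq:main}
\E^\pi\Big[\min\Big\{1,\sum_{t<T}\frac{\sigma_N^2(z_t)}{\sigma^2}\Big\}\Big]\le\varepsilon_N
\qquad\text{and}\qquad
\mathrm{TV}(\Pp^\pi,\hat\Pp^\pi)\le2\sqrt{\varepsilon_N}.
\end{equation}
In particular, $U_N\le\max\{1,\sigma^2\}\varepsilon_N$. Moreover, for every stage cost $c:\cZ\to[0,1]$, a policy in $\Pi$ that is optimal for $\hat f$ is $4T\sqrt{\varepsilon_N}$-optimal for $f^*$.
\end{theorem}

For bounded dynamics, Gaussian noise alone eventually visits every region, but at a cost exponential in $B^2/\sigma^2$. No such factor appears here, since $B$ and $\sigma$ enter $\varepsilon_N$ only through the regularizer $\lambda$.

The proof rests on three facts. Up to the escape time, simulated and true probabilities agree within a factor of two and a negligible error, so a design computed in the model works on the system. The estimator \eqref{eq:est} has width $\sqrt\kappa$, which does not involve $\gamma_N$. Finally, each stage delays the escape of all but a small fraction of trajectories, and an escape can be delayed at most $T$ times.

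\paragraph{Sub-Gaussian noise}
Here we use a \emph{layered variant} that keeps one transition per episode, a device due to \citet{kayal}. It has phases $t=0,\dots,T-1$ of $\lfloor N/T\rfloor$ episodes each. Phase $t$ fits its own GP to the time-$t$ transitions of its own episodes. Each episode maximizes the expected current variance of this GP at time $t$. In planning, each step $t'<t$ is simulated with the final posterior mean of phase $t'$.

\begin{theorem}\label{thm:subg}
Let Assumptions~\ref{a:rkhs} and \ref{a:lip} hold and let $N\ge T$. Define
\[
\bar\beta=\sqrt{d_x}\big(B+\sqrt{2(\cE_N+\ell)}\big),\qquad L=1+(1+L_\pi)(L_f+3L_\sigma\bar\beta).
\]
With probability at least $1-\delta$, the layered variant satisfies
\[
U_N\le16\,T^2L^{2T-2}\,\frac{(1+\sigma^2)\gamma_N+\ell}N .
\]
\end{theorem}

The corresponding bound of \citet{opax} contains $\beta_N^T$, so their convergence result asks for polylogarithmic $\gamma_N$. The base $L$ above does not involve $\gamma_N$.

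\begin{corollary}[Mat\'ern kernels]\label{cor:matern}
Let Assumption~\ref{a:rkhs} hold with a Mat\'ern-$\nu$ kernel on $\R^d$, where $d=d_x+d_u$, and let $\cU$ be bounded. Treat $k,\cU,x_0,B,\sigma$ as fixed, and run the algorithms with the truncated features of Appendix~\ref{app:matern}. Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}
\item[(i)] For Gaussian noise and every $\nu>0$, \stax{} has $U_N=\tO(TN^{-2\nu/(2\nu+d)})$.
\item[(ii)] For sub-Gaussian noise, $L_\pi$-Lipschitz policies, $\nu>1$ and fixed $T$, the layered variant has $U_N=\tO(N^{-2\nu/(2\nu+d)})$.
\end{enumerate}
\end{corollary}

Part (i) improves the bound of \citet{opax} by a factor $\sqrt N$ and removes the restriction $\nu>d/2$.

\paragraph{Lower bounds}
The following hold for every algorithm, even one that randomizes and adapts within episodes.

\begin{theorem}\label{thm:lower}
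\begin{enumerate}
\item[(a)] Let $k$ be Mat\'ern-$\nu$, $\cU=[0,1]^{d_u}$ and $T\ge2$, and let $\Pi$ contain the constant policies. Under Assumptions~\ref{a:rkhs} and \ref{a:gauss}, every data set has $U_N\ge c(NT)^{-2\nu/(2\nu+d)}$, where $c>0$ depends only on $k,d,B,\sigma$.
\item[(b)] Let $T\ge3$, $\ell_0=\log(8NT)$, $d_u\ge128\ell_0^{3/2}$ and $N\ge pd_u^2$ for an integer $p\ge1$. There is a problem with $d_x=\sigma=1$, $B=16\sqrt{p\ell_0}$, $\bg_N=\tO(pd_u)$ and $\cE_N=\tO(d_u)$ with the following property. For every algorithm, some system satisfying Assumptions~\ref{a:rkhs} and \ref{a:gauss} gives $U_N\ge c\,pd_u^2/(N\ell_0^2)$ with probability at least $1/2$. Here $c>0$ is universal.
\item[(c)] Let $NT\le2^{T-4}$. There is a problem with $d_x=d_u=\sigma=1$, $B,L_f,L_\sigma,L_\pi\le4$, $\gamma_N=O(T)$ and $\cE_N=O(\ell)$ with the following property. For every algorithm, some system satisfying Assumptions~\ref{a:rkhs} and \ref{a:lip} gives $U_N\ge1/2$ with probability at least $1/2$.
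\end{enumerate}
\end{theorem}

Part (a) shows that the exponent of $N$ in Corollary~\ref{cor:matern} is optimal. Part (b) matches the product $\cE_N\bg_N/N$ in Theorem~\ref{thm:main} up to $T$ and logarithms. With $p=1$ and fixed $T$, it also shows that the rate $\gamma_N^2/N$ of Theorem~\ref{thm:opax} cannot be improved without a condition on the domain. Part (c) shows that Theorem~\ref{thm:subg} must be exponential in $T$.

\section{Related Work}
The closest work is \citet{opax}, which builds on \citet{curi} and \citet{kakade}. Its approach has been extended to safe exploration \citep{actsafe}, continuous time \citep{combrl} and simpler planners \citep{sombrl}. The last of these also removes the power $\gamma_N^T$ from the sub-Gaussian regret bound of \citet{curi}. These analyses use intervals of width $\sqrt{\gamma_N}$. \citet{flynn} obtain regret of order $\sqrt{\gamma_NN}$, but on average over a GP prior rather than for each function in an RKHS ball. They also point out the need to control the unbounded state space.

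Multiplicative changes of measure in Hellinger distance are a known route to fast rates \citep{foster,wang}, and Theorem~\ref{thm:opax} applies this idea to \opax{}. The resulting bounds multiply an exploration complexity by an estimation complexity, which for kernels gives $\gamma_N^2$. To our knowledge, Theorem~\ref{thm:main} is the first guarantee for general RKHS dynamics with sample complexity linear in the information gain.

A separate line of work places the transition \emph{density} in an RKHS. There, \citet{kayal} obtain near-optimal reward-free sample complexity, and \citet{hu-rl} determine the minimax regret for Sobolev kernels. For Mat\'ern kernels, the planning error of \citet{kayal} has the same exponent as ours. For general kernels, Assumption~\ref{a:rkhs} does not imply their assumption, as the linear kernel shows.

Several ingredients of \stax{} are borrowed. Escaping a known region goes back to \citet{kearns}. Planning for elliptical potentials in a learned model appears in \citet{flambe} and \citet{song}, and exploration of linear MDPs in $O(T)$ batches in \citet{huang} and \citet{qiao}. Avoiding $\beta_N$ through noise-independent designs is standard in kernel bandits \citep{valko,vakili}. Our estimator can be read as preconditioned stochastic gradient descent run backwards over episodes, as in reverse experience replay \citep{jain}. The lower bounds adapt the bump functions of \citet{scarlett} and the Gaussian-prior argument of \citet{rusmevichientong}.

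\section{Conclusion}
At fixed horizon and logarithmic metric entropy, unknown RKHS dynamics can be explored at rate $\gamma_N/N$ up to logarithms, and this rate is optimal for Mat\'ern kernels. We have not determined whether the factor $T$ in Theorem~\ref{thm:main} is necessary. Our results are statistical: \stax{} needs the budget $N$ and a planning oracle for trajectory rewards, and we have neither optimized its constants nor tested it empirically.

\appendix
\section{Proofs for Section~\ref{sec:results}}\label{app}
We use two standard martingale bounds. If the vectors $a_i$ are predictable with $\sum_i\|a_i\|^2\le v$, and each $w_i$ is conditionally $\mathcal N(0,\sigma^2I)$, then
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_i\ip{a_i}{w_i}>y\Big)\le e^{-y^2/(2\sigma^2v)}\qquad(y\ge0).
\end{equation}
If $Y_i\in[0,c]$ are adapted, then with probability at least $1-\delta$,
\begin{equation}\label{eq:mult}
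\sum_i\E[Y_i\mid\mathcal F_{i-1}]\le2\sum_iY_i+2c\log(1/\delta).
\end{equation}
The latter follows from Markov's inequality and $\E[e^{-Y_i/c}\mid\mathcal F_{i-1}]\le\exp(-\E[Y_i\mid\mathcal F_{i-1}]/2c)$. All operator determinants below are of trace-class perturbations of the identity.

\subsection{Proof of Theorem~\ref{thm:opax}}
Work on the calibration event. Let $P$ and $Q$ be the trajectory laws of the $n$-th policy under the true dynamics and under the optimistic dynamics chosen with it. For every policy, some $\eta$ reproduces $f^*$, so $J_n^*\le\E_Q[F_n]$.

The densities satisfy $dQ\le2\,dP+2(\sqrt{dQ}-\sqrt{dP})^2$, and $\int(\sqrt{dQ}-\sqrt{dP})^2\le\mathrm{KL}(P\|Q)$. Since $0\le F_n\le J_{\max}$,
\[
J_n^*\le2\E_P[F_n]+2J_{\max}\mathrm{KL}(P\|Q).
\]
Let $Y_n=\sum_{t,j}\sigma_{n-1,j}^2(z_{n,t})$, so that $F_n\le Y_n/\sigma^2$. The two dynamics differ by at most $2\beta_N\sigma_{n-1,j}$ in coordinate $j$. The chain rule for Gaussian transitions gives $\mathrm{KL}(P\|Q)\le2\beta_N^2\E_P[Y_n]/\sigma^2$. Hence
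\[
J_n^*\le\sigma^{-2}(2+4J_{\max}\beta_N^2)\,\E[Y_n\mid\mathcal F_{n-1}].
\]
Sum over $n$ and apply \eqref{eq:mult} with $c=Td_x\sigma_{\max}^2$. If the uncertainties are nonincreasing, so is $J_n^*$. \qed

\subsection{Analyzing one stage}
Theorem~\ref{thm:main} is trivial if $\varepsilon_N\ge1$, so assume $\varepsilon_N<1$. Then
\[
q\ge1,\qquad q\ge\frac N{48T\ell},\qquad qT\le N,\qquad m\le N,\qquad 2\bg_N\le N .
\]
In this subsection we condition on the earlier stages and assume that the incoming model $(\hat f,s)$ is valid.

\begin{lemma}[Simulation up to the escape time]\label{lem:transfer}
For every $\pi$ and every $[0,1]$-valued function $F$ of the stopped path $(x_0,\dots,x_\tau)$,
\[
\E^\pi[F]\le2\hat\E^\pi[F]+e^{-\ell}\qquad\text{and}\qquad\hat\E^\pi[F]\le2\E^\pi[F]+e^{-\ell}.
\]
\end{lemma}
\begin{proof}
Let $\Delta_t=f^*(z_t)-\hat f(z_t)$. The event $\{t<\tau\}$ is determined by $z_0,\dots,z_t$, and $\sum_{t<\tau}\|\Delta_t\|^2\le\sigma^2\kappa b=\sigma^2/(8\ell)$. Under $\Pp^\pi$, the log-likelihood ratio of the stopped laws is
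\[
Z=\sum_{t<\tau}\frac{\ip{\Delta_t}{w_t}}{\sigma^2}+\sum_{t<\tau}\frac{\|\Delta_t\|^2}{2\sigma^2}.
\]
The second sum is at most $1/16$. By \eqref{eq:azuma}, the first exceeds $1/2$ with probability at most $e^{-\ell}$. Since $9/16<\log2$,
\[
\E^\pi[F]\le\E^\pi[F\mathbf 1\{Z\le\log2\}]+e^{-\ell}\le2\hat\E^\pi[F]+e^{-\ell}.
\]
Exchanging $f^*$ and $\hat f$ gives the other inequality.
\end{proof}

\begin{lemma}[The design covers every policy]\label{lem:cover}
For every $\pi\in\Pi$,
\[
\E^\pi\Big[\min\Big\{1,\sum_{t\in\mathcal I}\tilde s(z_t)\Big\}\Big]\le\rho:=\frac{24(\bg_N+1)}q .
\]
\end{lemma}
\begin{proof}
We first bound $\log\det(\Lambda/\lambda)$. There is an operator $V=\lambda I+\sum_i\phi(z_i)^{\otimes2}$, with fewer than $N$ points, such that
\[
\sup_z\|\phi(z)\|_{V^{-1}}^2\le e^{2\bg_N/N}-1\le4\bg_N/N .
\]
Otherwise, starting from $\lambda I$, we could add $N$ points that each multiply the determinant by more than $e^{2\bg_N/N}$, contradicting the definition of $\bg_N$. The operator $Y=\Lambda-\lambda I$ is an integral of $\phi(z)^{\otimes2}$ against a measure of mass at most $qT\le N$. Therefore
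\[
\log\det(\Lambda/\lambda)\le\log\det((V+Y)/\lambda)\le\log\det(V/\lambda)+\tr(V^{-1}Y)\le6\bg_N .
\]
Let $g_j=\hat\E^{\pi_j}[G_j]=\tr(\Lambda_{j-1}^{-1}(\Lambda_j-\Lambda_{j-1}))\le1$. Step $j$ increases the log-determinant by at least $\log(1+g_j)\ge g_j/2$, so $\sum_jg_j\le12\bg_N$.

Put $G=\min\{1,\sum_{t\in\mathcal I}\|\psi(z_t)\|^2\}$. Since $\Lambda\succeq\Lambda_{j-1}$, we have $G\le G_j$ and thus $\hat\E^\pi[G]\le\min_jg_j\le12\bg_N/q$. Lemma~\ref{lem:transfer} gives $\E^\pi[G]\le24\bg_N/q+e^{-\ell}$. Replacing $\|\psi\|^2$ by $\tilde s$ adds at most $1/N$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
For every fixed $v\in\cH$,
\begin{align}
\sum_{i=1}^m\|M_{i-1}v\|_{S_i}^2&\le\|v\|^2\quad\text{on every realization},\label{eq:energy}\\
\max\{\E\|M_mv\|^2,\ \E\|M_m^*v\|^2\}&\le e^{-\ell}\|v\|^2.\label{eq:decay}
\end{align}
\end{lemma}
\begin{proof}
The choice of weights and $\Lambda\succeq\Lambda_{j-1}$ give $\tr A_i\le1$. Also $R\preceq I$, so $0\preceq S_i\preceq I$ and
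\begin{equation}\label{eq:step}
\|(I-S_i)v\|^2\le\|v\|^2-\|v\|_{S_i}^2 .
\end{equation}
Applying this to $M_{i-1}v$ and telescoping proves \eqref{eq:energy}.

If the episodes were simulated with $\hat f$, the mean of $A_i+R$ would be $\Lambda^{-1/2}(\Lambda-\lambda I)\Lambda^{-1/2}/q+R=I/q$. For a unit vector $v$, apply Lemma~\ref{lem:transfer} to $\|v\|^2_{A_i}\in[0,1]$ under each $\pi_j$ and average. This gives
\[
\E[S_i]\succeq\tfrac14(1/q-e^{-\ell})I\succeq I/(8q).
\]
The $S_i$ are independent and self-adjoint. By \eqref{eq:step}, each factor $I-S_i$ multiplies the expected squared norm by at most $1-1/(8q)$, in either order of multiplication. Since $m=8q\ell$, \eqref{eq:decay} follows.
\end{proof}

\begin{lemma}[Confidence intervals from whole trajectories]\label{lem:est}
With probability at least $1-\delta/N$, the pair $(\tilde f,\tilde s)$ is valid and $\sigma_N^2(z)\le64\ell\sigma^2\tilde s(z)$ for all $z$, whatever data the other stages collect.
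\end{lemma}
\begin{proof}
Fix a coordinate $j$, and put $\vartheta=\Lambda^{1/2}\theta_j$ and $\psi=\psi(z)$, so that $f_j^*(z)=\ip\vartheta\psi$. We have $\sum_ta_{i,t}(z)\psi(z_{i,t})=(S_i-R/2)M_{i-1}\psi$ and
\begin{equation}\label{eq:tele}
\sum_iS_iM_{i-1}=I-M_m .
\end{equation}
Consequently,
\begin{equation}\label{eq:error}
\tilde f_j(z)-f_j^*(z)=-\ip{M_m^*\vartheta}{\psi}-\sum_i\ip{\vartheta}{\tfrac12RM_{i-1}\psi}+\ip{\phi(z)}{\zeta},
\end{equation}
where $\zeta=\frac12\Lambda^{-1/2}\sum_{i,t}\alpha_{i,t}M_{i-1}^*\psi(z_{i,t})\,w_{i,t,j}$.

\emph{First term.} We have $\|\vartheta\|^2\le(\lambda+N)B^2=\sigma^2(1+N/\lambda)$. By \eqref{eq:decay} and Markov's inequality, $\|M_m^*\vartheta\|\le\sigma$ except with probability $e^{-\ell}(1+N/\lambda)$. The term is then at most $\sigma\|\psi\|$ in absolute value, for all $z$.

\emph{Second term.} We have $\|\vartheta\|_R^2\le\sigma^2/q$ and $R/2\preceq S_i$. By Cauchy--Schwarz and \eqref{eq:energy}, its absolute value is at most $\sqrt{m\sigma^2/(2q)}\,\|\psi\|=2\sigma\sqrt\ell\,\|\psi\|$.

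\emph{Third term.} For fixed $v\in\cH$, the sum $\ip v\zeta$ has predictable coefficients. Since $\alpha_{i,t}^2\le\alpha_{i,t}$, \eqref{eq:energy} bounds the sum of their squares by
\[
\tfrac14\sum_i\|M_{i-1}\Lambda^{-1/2}v\|_{A_i}^2\le\tfrac12\|v\|_{\Lambda^{-1}}^2 .
\]
Apply \eqref{eq:azuma} to the $e^{\cE_N}$ centers of a cover of $\phi(\cZ)$. Except with probability $2e^{-\ell}$, all of them satisfy $|\ip v\zeta|\le\sigma\sqrt{\cE_N+\ell}\,\|v\|_{\Lambda^{-1}}$. Next, $\|M_i\|\le1$ and $\tr A_i\le1$ give $\E\|\zeta\|^2\le\sigma^2N/\lambda$. So $\|\zeta\|^2\le e^\ell\sigma^2N/\lambda$ except with probability $e^{-\ell}$.

Let $\eta=(NT)^{-1/2}$ and let $v$ be a center within $e^{-\ell}$ of $\phi(z)$. Since $e^\ell\ge N^2T/\lambda$, we get $\|v\|_{\Lambda^{-1}}\le\|\psi\|+\eta$ and $|\ip{\phi(z)-v}\zeta|\le\sigma\eta$. Adding the three terms of \eqref{eq:error} gives, for all $z$,
\[
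|\tilde f_j(z)-f_j^*(z)|\le\sigma\sqrt{\cE_N+\ell}\,(4\|\psi\|+2\eta)\le\sigma\sqrt{20(\cE_N+\ell)\tilde s(z)} .
\]
Summing the squares over $j$ proves validity.

\emph{Posterior variance.} Let $P$ be the spectral projector of $\Lambda$ onto eigenvalues above $2\lambda$. Its rank is at most $N/\lambda$, because $\tr(\Lambda-\lambda I)\le N$. By \eqref{eq:decay}, $\E\|M_mP\|_{\mathrm{HS}}^2\le e^{-\ell}N/\lambda$. Thus $\|M_mP\|\le1/2$ except with probability $4e^{-\ell}N/\lambda$.

Let $W=\sum_iS_i$. For any $g\in\cH$, \eqref{eq:tele}, Cauchy--Schwarz and \eqref{eq:energy} give
\[
\|Pg\|^2=\ip{g}{M_mPg}+\sum_i\ip{g}{S_iM_{i-1}Pg}\le\big(\tfrac12\|g\|+\|g\|_W\big)\|Pg\| .
\]
Also $W\succeq mR/2=4\ell\lambda\Lambda^{-1}\succeq I-P$, so $\|(I-P)g\|\le\|g\|_W$. Together these give $\|g\|\le\frac12\|g\|+2\|g\|_W$, that is, $W\succeq I/16$. On the other hand, $\lambda\le\sigma^2$ and $\alpha_{i,t}\le1$ imply $W\preceq4\ell\Lambda^{-1/2}V_N\Lambda^{-1/2}$. Hence $V_N\succeq\Lambda/(64\ell)$, which proves the variance bound.

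The total failure probability is at most
\[
e^{-\ell}\big(d_x(4+N/\lambda)+4N/\lambda\big)\le5d_xN(1+1/\lambda)e^{-\ell}\le\delta/N .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The initial model is valid, and step 3 of \stax{} combines two valid models into a valid one. There are $2T+1\le N$ stages. By induction, with probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:cover} and \ref{lem:est} hold in every stage. Fix such an outcome and a policy $\pi$.

\paragraph{Escapes are rare}
Let $s_r$ be the function $s$ after stage $r$. Let $\tau_r$ be the corresponding escape times along a single fresh trajectory. Since $s_r$ is nonincreasing in $r$, we have $0=\tau_0\le\tau_1\le\cdots\le T$.

Say that stage $r$ \emph{stalls} if $\tau_r=\tau_{r-1}<T$. In that case $\sum_{t\le\tau_{r-1}}s_r(z_t)>b$. By Lemma~\ref{lem:cover} and Markov's inequality, each stage stalls with probability at most $\rho/b$. If $\tau_{2T}<T$, then at most $T-1$ of the first $2T$ stages increase the escape time, so more than $T$ of them stall. Taking expectations gives
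\[
\Pp^\pi(\tau_{2T}<T)\le\frac1T\cdot\frac{2T\rho}b=\frac{2\rho}b .
\]
If $\tau_{2T}=T$, the set $\mathcal I$ of the last stage contains every $t<T$. So Lemma~\ref{lem:cover} gives, for the final function $s=s_{2T+1}$,
\begin{equation}\label{eq:key}
\E^\pi\Big[\min\Big\{1,\frac1b\sum_{t<T}s(z_t)\Big\}\Big]\le\frac{3\rho}b=\frac{576\,\kappa\ell(\bg_N+1)}q\le\varepsilon_N .
\end{equation}

\paragraph{Posterior variance}
By Lemma~\ref{lem:est}, $\sigma_N^2/\sigma^2\le64\ell s\le s/b$. So \eqref{eq:key} yields the first bound in \eqref{eq:main}. The bound on $U_N$ follows because $\sigma_N^2\le1$.

\paragraph{Zero-shot guarantees}
Let $\tau=\tau_{2T+1}$. By \eqref{eq:key}, $\Pp^\pi(\tau<T)\le\varepsilon_N$. The Kullback--Leibler divergence between the true and simulated laws of the stopped path is
\[
\E^\pi\Big[\sum_{t<\tau}\frac{\|f^*(z_t)-\hat f(z_t)\|^2}{2\sigma^2}\Big]\le\frac\kappa2\,\E^\pi\Big[\min\Big\{b,\sum_{t<T}s(z_t)\Big\}\Big]\le\frac{\varepsilon_N}{16}.
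\]
For any event $E$, the event $E\cap\{\tau=T\}$ is determined by the stopped path. Pinsker's inequality gives
\[
\Pp^\pi(E)-\hat\Pp^\pi(E)\le\varepsilon_N+\sqrt{\varepsilon_N/32}\le2\sqrt{\varepsilon_N}.
\]
Thus the true and simulated costs of every policy differ by at most $2T\sqrt{\varepsilon_N}$. Apply this to the planned policy and to any competitor. \qed

\subsection{Proof of Theorem~\ref{thm:subg}}
Let $n=\lfloor N/T\rfloor\ge N/(2T)$. Let $\sigma_{t,i}$ be the posterior standard deviation of phase $t$ after $i$ episodes, and let $\mu_t$ be its final mean. Put $h_t=\sigma_{t,n}+N^{-1/2}$.

\paragraph{Confidence intervals}
The policies of phase $t$ depend only on earlier phases and on the inputs $z_{i,t}$. These inputs are therefore jointly independent of the noise $(w_{i,t})_{i\le n}$, and we condition on them. With $V=\sigma^2I+\sum_i\phi(z_{i,t})^{\otimes2}$ and $\zeta=V^{-1}\sum_i\phi(z_{i,t})w_{i,t,j}$,
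\[
\mu_{t,j}(z)-f_j^*(z)=-\sigma^2\ip{\phi(z)}{V^{-1}\theta_j}+\ip{\phi(z)}\zeta .
\]
The first term is at most $B\sigma_{t,n}(z)$ in absolute value. For fixed $v$, the variable $\ip v\zeta$ is $\sigma\|v\|_{V^{-1}}$-sub-Gaussian, and $\E\|\zeta\|^2\le n$. So, except with probability $3e^{-\ell}$, we have $e^{-\ell}\|\zeta\|\le N^{-1/2}$, and every center $v$ of the cover satisfies $|\ip v\zeta|\le\sqrt{2(\cE_N+\ell)}\,\sigma\|v\|_{V^{-1}}$. The center nearest to $\phi(z)$ has $\sigma\|v\|_{V^{-1}}\le\sigma_{t,n}(z)+e^{-\ell}\le h_t(z)$. Hence
\begin{equation}\label{eq:fixed}
\|\mu_t(z)-f^*(z)\|\le\bar\beta h_t(z)\qquad\text{for all }z.
\end{equation}

\paragraph{An episode with small variance}
We have $\sum_i\log(1+\sigma_{t,i-1}^2(z_{i,t})/\sigma^2)\le2\gamma_N$, and $y\le(1+\sigma^2)\log(1+y/\sigma^2)$ on $[0,1]$. By \eqref{eq:mult}, except with probability $e^{-\ell}$, some episode $i$ of the phase has a policy $\pi_i$ with
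\begin{equation}\label{eq:small}
\E^{\pi_i}[\sigma_{t,i-1}^2(z_t)]\le\rho_0^2:=\big(4(1+\sigma^2)\gamma_N+2\ell\big)/n .
\end{equation}
Over all phases and coordinates, the failure probability is at most $4d_xTe^{-\ell}\le\delta$.

\paragraph{Propagating the error}
Drive the true trajectory $z_t$ and the simulated trajectory $\hat z_t$ by the same noise. Define
\[
D_t=\sup_\pi\big(\E^\pi\|z_t-\hat z_t\|^2\big)^{1/2},\qquad H_t=\sup_\pi\big(\E^\pi h_t(z_t)^2\big)^{1/2},\qquad\rho_1=\rho_0+N^{-1/2}.
\]
For any policy, the $L^2$ norms of $\sigma_{t,i-1}(z_t)$ and $\sigma_{t,i-1}(\hat z_t)$ differ by at most $L_\sigma D_t$. The policy $\pi_i$ maximizes the second norm, and $\sigma_{t,n}\le\sigma_{t,i-1}$. So \eqref{eq:small} gives $H_t\le\rho_1+2L_\sigma D_t$. Using \eqref{eq:fixed} at $\hat z_t$ and Lipschitz continuity,
\[
D_{t+1}\le(1+L_\pi)\big((L_f+\bar\beta L_\sigma)D_t+\bar\beta H_t\big)\le(L-1)D_t+(1+L_\pi)\bar\beta\rho_1 .
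\]
It follows that $\rho_1+2L_\sigma D_{t+1}\le L(\rho_1+2L_\sigma D_t)$. Since $D_0=0$, we get $H_t\le L^t\rho_1$. Finally, $\sigma_N\le h_t$ for every $t$, so
\[
U_N\le\sum_{t<T}H_t^2\le TL^{2T-2}\rho_1^2,\qquad\text{where}\quad\rho_1^2\le16T\big((1+\sigma^2)\gamma_N+\ell\big)/N .\tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor:matern}}\label{app:matern}
Let $r_N=\|x_0\|_\infty+B+\sigma\sqrt{2\ell}$ and $\chi(x)=\min\{1,(r_N+1-\|x\|_\infty)_+\}$. We run the algorithms with the features $\chi(x)\phi(z)$. The auxiliary system $\chi f^*$ satisfies Assumption~\ref{a:rkhs} for these features.

Drive both systems by the same noise. Since $|f_j^*|\le B$, they agree and stay in $\{\chi=1\}$ unless some noise coordinate exceeds $\sigma\sqrt{2\ell}$ in absolute value. This has probability at most $2d_xNTe^{-\ell}\le\delta$ during learning, and at most $1/N$ on a fresh trajectory. When all data lie in $\{\chi=1\}$, the two posterior variances agree on that set. So it suffices to bound $U_N$ for the auxiliary system and add $1/N$.

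The Mat\'ern feature map is H\"older continuous and $\chi\phi$ has bounded support, so $\cE_N=O(\ell)$. For $\nu>1$ the map $\chi\phi$ is Lipschitz. Then so are the auxiliary dynamics and all posterior standard deviations, because $\sigma\|v\|_{V^{-1}}\le\|v\|$ whenever $V\succeq\sigma^2I$.

For the information gain we use the truncation argument of \citet{vakili-ig}. The RKHS is the Sobolev space $H^{\nu+d/2}(\R^d)$, with an equivalent norm. A smooth cutoff followed by periodization maps it boundedly into the Sobolev space of a torus, without changing values on a unit cube. We have $a^\top Ka=\sup_{\|g\|\le1}(\sum_ia_ig(z_i))^2$. Hence Gram matrices on the cube are dominated by a constant times those of the periodic kernel with Fourier coefficients $(1+\|\omega\|^2)^{-\nu-d/2}$.

For $n$ points, the frequencies $\|\omega\|\le J$ contribute rank $O(J^d)$, and the others contribute trace $O(nJ^{-2\nu})$. The log-determinant is thus $O(J^d\log(1+n)+nJ^{-2\nu})$, which is $\tO(n^{d/(2\nu+d)})$ for $J=n^{1/(2\nu+d)}$. The support of $\chi\phi$ is covered by $\tO(1)$ unit cubes. Information gain is subadditive over these, and multiplying the features by $\chi\le1$ does not increase it. Now apply Theorems~\ref{thm:main} and \ref{thm:subg}. \qed

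\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Part (a)}
By Cauchy--Schwarz, every nonzero $g$ in the RKHS satisfies
\[
\sigma_N^2(z)\ge\frac{g(z)^2}{\|g\|_k^2+\sigma^{-2}\sum_{n,t}g(z_{n,t})^2}.
\]
Split $[0,1]^d$ into cubes of side $h=1/\lceil(NT)^{1/(2\nu+d)}\rceil$. At least half of them contain at most $2NTh^d$ data points in their interior. For such a cube, rescale a fixed smooth bump to get $g\in[0,1]$ that is supported in its interior and equals $1$ on the concentric cube of side $h/2$. Sobolev scaling gives $\|g\|_k^2=O(h^{-2\nu})$. Hence $\sigma_N^2\ge c(NT)^{-2\nu/(2\nu+d)}$ on a subset of $[0,1]^d$ of volume at least $2^{-d-1}$.

Now draw a constant policy uniformly from $\cU$. Since $|f_j^*|\le B$, the density of $z_1$ on $[0,1]^d$ is bounded below by a positive constant. Averaging over the policy proves the claim.

\paragraph{Part (b)}
Write $d=d_u$ in this part. Let $\cU$ be the unit ball, $x_0=0$, and $\Pi$ the class of all measurable policies. Set
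\[
a=8\sqrt{\ell_0},\qquad M=\frac{d^2}{128\ell_0a^2},\qquad h=\frac M{4NT}.
\]
The hypotheses give $M\ge2\ell_0$, $d\ge a^2$ and $Tph\le1$. Define the disjoint sets $G_j=((j-1)h,jh]$ for $j\le p$, and $H=[a/2,\infty)$. Let
\[
\phi(x,u)=\big(\mathbf 1_{G_1}(x)u,\dots,\mathbf 1_{G_p}(x)u,\mathbf 1_H(x)\big),\qquad f^*(x,u)=a\sum_j\mathbf 1_{G_j}(x)\ip{\xi_j}u .
\]
The features have dimension $pd+1$, and their range lies in $p$ unit balls of dimension $d$ together with one point. So $\bg_N=\tO(pd)$ and $\cE_N=\tO(d)$.

Draw $\xi_j\sim\mathcal N(0,I/d)$ independently. Given the history, $\xi_j$ is Gaussian with some mean $m_j$ and covariance $C_j\preceq I/d$. A visit to $G_j$ with control $u$ adds $Zv$ to $m_j$. Here $Z$ is conditionally standard normal and $v=aC_ju/\sqrt{1+a^2u^\top C_ju}$, so $\|v\|\le a/d$. We exclude four events.

\emph{An atypical parameter.} By the $\chi^2$ tail bounds, $\|\xi_j\|\notin[1/2,2]$ has probability at most $2e^{-d/4}\le e^{-\ell_0}$.

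\emph{Too many visits.} Each transition lands in $G_j$ with conditional probability at most $h$. So more than $M$ visits have probability at most $\exp((e-1)NTh-M)\le e^{-\ell_0}$.

\emph{A large posterior mean.} After $i$ visits to $G_j$, let $y_i=(M+i)a^2/d^2$. Since $y_{i+1}-\|v\|^2\ge y_i$, a Gaussian integral along $v$ gives
\[
\E_Z\exp\frac{\|m_j+Zv\|^2}{2y_{i+1}}\le\sqrt{\frac{y_{i+1}}{y_i}}\exp\frac{\|m_j\|^2}{2y_i}.
\]
Thus $y_i^{-1/2}\exp(\|m_j\|^2/(2y_i))$ is a supermartingale. By Ville's inequality, except with probability $e^{-\ell_0}$, we have $\|m_j\|^2\le8\ell_0Ma^2/d^2=1/16$ as long as $i\le M$.

\emph{A chance visit to $H$.} While all $\|m_j\|\le1/4$, the next state is conditionally Gaussian with mean at most $a/4$ and variance at most $2$. It then lies in $H$ with probability at most $e^{-a^2/64}=e^{-\ell_0}$.

The total probability of these events is at most $(3p+NT)e^{-\ell_0}\le1/2$. So there are fixed $\xi_j$ with norms in $[1/2,2]$ for which the algorithm never visits $H$, with probability at least $1/2$. This $f^*$ has norm at most $2a\sqrt p=B$. If $H$ is never visited, then $\sigma_N^2=1$ on $H\times\cU$.

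Consider a policy that plays $\xi_j/\|\xi_j\|$ on $G_j$. Until it enters $G=\bigcup_jG_j\subset[0,1]$, each new state is standard normal and lies in $G$ with probability at least $ph/5$. From $G$ it moves to $H$ with probability at least $1/2$. Therefore
\[
U_N\ge\tfrac12\big(1-(1-ph/5)^{T-2}\big)\ge\frac{Tph}{60}=\frac{pM}{240N}=\frac{c\,pd^2}{N\ell_0^2}.
\]

\paragraph{Part (c)}
Take $w_t=0$, which is $1$-sub-Gaussian. Let $x_0=0$ and $\cU=[0,1]$, and let $\Pi$ be the constant policies. Split $[0,1]$ into $p=2^{T-3}$ equal intervals, and let $g_j$ be the tent function of slope one on the $j$-th. With $\bar x=\min\{1,x_+\}$, define
\[
\phi(x,u)=\big(\bar x,g_1(u),\dots,g_p(u)\big)/\sqrt2,\qquad f^*(x,u)=2\bar x+g_J(u).
\]
The norm of $f^*$ is at most $\sqrt{10}$, and $\phi$ is a $1$-Lipschitz function of $(\bar x,u)\in[0,1]^2$. This gives the stated constants and $\cE_N=O(\ell)$. The first feature contributes at most $\log(1+NT)$ to the log-determinant, and the others at most $NT/(8p^2)\le1$. So $\gamma_N=O(T)$.

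The state remains $0$ until a control with $g_J(u)>0$ is played. Along the all-zero history, the algorithm's controls meet at most $NT\le p/2$ tents. Averaging over $J$, there is an index for which the state is always $0$ with probability at least $1/2$. In that case the first feature is never observed, so $\sigma_N^2(x,u)\ge1/2$ for $x\ge1$.

The constant policy at the peak of $g_J$ gives $x_1=2^{-(T-2)}$ and $x_{t+1}\ge\min\{2x_t,2\}$. Hence $x_{T-1}\ge1$ and $U_N\ge1/2$. \qed

\end{document}
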